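\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\one}{\mathbbm 1}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\NN}{\mathbb N}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\F{{\cal F}}
\def\L{{\cal L}}
\def\N{{\cal N}}
\def\U{{\cal U}}
\def\W{{\cal W}}
\def\Y{{\cal Y}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\lsc}{lsc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stochastic programs without duality gaps\\ over an infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex stochastic programs with infinitely many stages whose objective, a supremum or an infinite sum of expectations, need not be bounded from below. We show that solutions exist and that there is no duality gap. This extends the main theorem of Perkki\"o [arXiv:1408.5270], which concerns one expectation and finitely many stages. The linearity condition of that theorem is insufficient over an infinite horizon. We find its replacement and prove that, for countably many cost terms, no weaker condition on their recession cones will do. The time set may be any well-ordered set, and well-ordering is necessary as well. Applications are given to lifetime consumption and to robust hedging with unbounded utilities.
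\end{abstract}

\section{Introduction}

Fix a complete probability space $(\Omega,\F,P)$, a well-ordered set $\TT$ of decision times and an increasing family $(\F_t)_{t\in\TT}$ of complete sub-$\sigma$-algebras of $\F$. The main example is $\TT=\NN=\{0,1,\dots\}$. Since $\sigma$-algebras may be repeated, stages with infinitely many decision variables are covered too. We study the problem
\begin{equation}\label{p}\tag{$P_u$}
\text{minimize}\quad \sup_{i\in I}Ef_i(x,u)\quad\text{over}\quad x\in\N:=\prod_{t\in\TT}L^0(\Omega,\F_t,P;\R^{n_t}),
\end{equation}
and its counterpart with the objective $E\sum_{i=0}^\infty f_i(x,u)$. Here $I$ is any nonempty set and the parameter $u=(u_m)_{m\in M}$ is any family of finite-dimensional random vectors. Each $f_i$ is a proper convex normal integrand that involves finitely many of the $x_t$ and $u_m$. An expectation equals $+\infty$ whenever the positive part of its argument fails to be integrable. If $I=\NN$ and $0\le f_i\uparrow f$, the objective of \eqref{p} is $Ef$, where $f$ may depend on the whole path. Other choices of $I$ give worst-case objectives.

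Let $\varphi(u)$ be the optimal value. In conjugate duality \cite{roc74}, there is no duality gap when $\varphi$ is closed. For finite $\TT$ and a single integrand $f$, closedness and the existence of solutions have been derived from the condition that
\begin{equation}\label{lin}
\{x\in\N\mid f^\infty(x,0)\le0\}\quad\text{is a linear space,}
\end{equation}
where $f^\infty$ is the recession function. This was done by Pennanen \cite{pen11} for indicator functions and by Pennanen and Perkki\"o \cite{pp12} for integrands with a lower bound. Perkki\"o \cite[Theorems 4 and 5]{per14} weakened the lower bound to
\begin{equation}\label{old}
f(x,u)\ge x\cdot v+\lambda[x\cdot v]^+-g(u),
\end{equation}
where $\lambda>0$, $v$ annihilates the bounded adapted processes and $Eg$ is continuous. The more recent treatments \cite{pp24,pp25} use \eqref{lin} and a dual form of \eqref{old}, and they provide an explicit dual problem. Neufeld and \v Siki\'c \cite{ns18} treat worst-case expectations over nondominated priors for objectives bounded from below. All of these results have a finite horizon. The approximation of infinite-horizon convex programs by finite ones has been studied by Grinold \cite{gri83} and, in the stochastic case, by Fl\aa m and Wets \cite{fw86}. We are not aware of an infinite-horizon analogue of \eqref{lin}.

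This article removes the restriction to finitely many stages and a single expectation. Taken literally, the extension is false even for deterministic nonnegative objectives (Example~\ref{ex:lin}). We replace \eqref{lin} by a condition \eqref{L}, which asks that the recession cones of the $f_i$ be exhausted, in probability, by finite subsystems that satisfy \eqref{lin}. Under \eqref{L}, and with a bound of the form \eqref{old} for each $f_i$ separately, Theorem~\ref{thm:main} gives existence, closedness, the recession function of $\varphi$ and the convergence of the optimal values of finite truncations. Theorem~\ref{thm:sum} deals with infinite sums, and Theorem~\ref{thm:dual} gives an explicit dual problem without a gap.

Section~\ref{sec:nec} shows that, for countable $I$, condition \eqref{L} is necessary in the following sense. Whenever it fails, existence and closedness fail for some nonnegative integrands with the same recession cones. We also show that \eqref{L} reduces to the usual linearity condition when $\TT$ is finite, however large $I$ is. We make no claim that the lower bounds are optimal. Section~\ref{sec:MF} contains two financial applications.

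\section{Closedness of the value function}\label{sec:lsc}

The parameter ranges over a linear space $\U$ with a vector topology in which convergence implies convergence in probability of each component $u_m$. Examples are $L^0$, a decomposable space with the Mackey topology of its pairing with another decomposable space (see \cite{pp12}), and products of such spaces. We call a function on $\U$ \emph{closed} if it is lower semicontinuous and never equals $-\infty$. The lower semicontinuous hull is denoted by $\lsc$.

An \emph{integrand} is a jointly measurable function of $(x,u,\omega)$ that involves finitely many of the $x_t$ and $u_m$ and is, for almost every $\omega$, proper, convex and lower semicontinuous in them. A \emph{random set} is a measurable closed convex-valued mapping that restricts finitely many variables. Both are finite-dimensional objects, and we use the measurability results of \cite[Chapter 14]{rw98} without comment. Relations between random variables hold almost surely, and $\delta_C$ is the function that equals $0$ on $C$ and $+\infty$ elsewhere.

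The recession function of a closed convex function $h$ is
\[
h^\infty(z)=\sup_{k\ge1}\frac{h(\bar z+kz)-h(\bar z)}{k},
\]
where $\bar z$ is any point at which $h$ is finite. The recession cone of a set $C$ is denoted by $C^\infty$. The \emph{cone} of the integrand $f_i$ is
\[
K_i(\omega)=\{x\mid f_i^\infty(x,0,\omega)\le0\}.
\]
It is the recession cone of every nonempty level set of $f_i(\cdot,u,\omega)$. The recession cone of a nonempty intersection of closed convex sets is the intersection of their recession cones; see \cite[Section 8]{roc70} for both facts.

A \emph{block} is a family $A=(A_i)_{i\in I}$ of events whose \emph{support} $\{i\mid A_i\ne\emptyset\}$ is finite. It is \emph{linear} if the convex cone
\[
\L(A)=\{x\in\N\mid x\in K_i\text{ on }A_i\text{ for every }i\}
\]
is a linear space. Since $\L(A\cup A')=\L(A)\cap\L(A')$, the linear blocks are directed by inclusion. Our linearity condition reads
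\begin{equation}\label{L}\tag{L}
\sup\{P(A_i)\mid A\text{ is a linear block}\}=1\quad\text{for every }i\in I.
\end{equation}
For a single integrand, \eqref{lin} implies \eqref{L}. For $I=\NN$, it holds if the cone $\{x\in\N\mid x\in K_i,\ i\le N\}$ is linear for infinitely many $N$.

\begin{remark}\label{rem:cones}
Suppose that $K_i\cap-K_i\subset K_i'\subset K_i$ for all $i$. Replacing $K_i$ by $K'_i$ does not change $\L(A)$ when $A$ is linear. Thus \eqref{L} passes from $(K_i)$ to $(K'_i)$.
\end{remark}

We use Koml\'os' lemma in the following form (see \cite{ds06,pp12}). A sequence of random vectors that is bounded in $L^1$, or almost surely bounded, has convex combinations of its tails that converge almost surely to a finite limit.

The first lemma contains what we need from the finite-horizon theory. It is essentially known from \cite{pen11,pp12}; we prove the form used below. We write $n=\sum_tn_t$ when $\TT$ is finite.

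\begin{lemma}\label{lem:fin}
Let $\TT$ be finite.
\begin{enumerate}
\item[(a)] Let $C$ be a random set in $\R^n$ that has an adapted selection, and assume that $\L_C=\{d\in\N\mid d\in C^\infty\}$ is linear. There is an $r\in L^0$ such that every adapted selection of $C$ is the sum of an element of $\L_C$ and an adapted selection $x'$ of $C$ with $|x'|\le r$.
\item[(b)] Let $C$ be a nonempty random set in $\R^n\times\R^l$ such that $\{d\in\N\mid (d,0)\in C^\infty\}$ is linear. Then $\{w\in L^0(\R^l)\mid (x,w)\in C\text{ for some }x\in\N\}$ is closed in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After repeating $\sigma$-algebras and translating, we may assume that $\TT=\{1,\dots,n\}$, $n_t=1$ and $0\in C$. Consider the events $B\in\F_t$ for which some $d\in\L_C$ has $d_t=\one_B$ and $d_s=0$ for $s<t$. By pasting, they are stable under countable unions. Let $B_t$ be the essentially largest one and $e^t$ a corresponding element of $\L_C$. If $d\in\L_C$ vanishes before $t$, then $\one_{\{d_t\ne0\}}d/d_t\in\L_C$ because $\pm d\in C^\infty$, so $d_t=0$ outside $B_t$. Hence, by induction on $t$, zero is the only adapted selection of the recession cone of
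\[
C'=\{x\in C\mid \one_{B_t}x_t=0\text{ for all }t\}.
\]
The substitutions $x\mapsto x-x_te^t$, made in the order $t=1,\dots,n$, turn an adapted selection of $C$ into one of $C'$ and change it by an element of $\L_C$. It remains to bound the adapted selections of $C'$.

Let $\C_t$ be the set of selections $x$ of $C'$ such that $x_s$ is $\F_{s\vee t}$-measurable for all $s$. These sets increase with $t$, and it suffices to show that every
\[
R_t=\esssup_{x\in\C_t}\frac{|x_t|}{1+\sum_{s<t}|x_s|}
\]
is finite. Otherwise, let $t$ be the last index with $P(R_t=\infty)>0$. Since $\C_t$ is stable under pasting along countable partitions in $\F_t$, there are a sign $\sigma$, a nonnull $G\in\F_t$ and $x^\nu\in\C_t$ with $\sigma x^\nu_t\ge\nu(1+\sum_{s<t}|x_s^\nu|)$ on $G$. Put $z^\nu=\one_Gx^\nu/|x^\nu_t|$. Then $kz^\nu\in\C_t$ for $0\le k\le\nu$, $z^\nu_t=\sigma\one_G$, and $|z^\nu_s|\le1/\nu$ for $s<t$. As $R_s$ is finite for $s>t$, the sequence $(z^\nu)$ is almost surely bounded. Koml\'os' lemma gives a limit $z\ne0$ with $kz\in C'$ for all $k\ge0$. It vanishes before $t$ and is therefore adapted, which is a contradiction.

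(b) Let $x^\nu\in\N$, $(x^\nu,w^\nu)\in C$ and $w^\nu\to w$ almost surely. Regard $w$ as a decision made at an additional last stage with the $\sigma$-algebra $\F$, and apply (a) to $\{(x,w')\in C\mid |w'|\le\sup_\nu|w^\nu|\}$. This makes $(x^\nu)$ almost surely bounded without changing $w^\nu$. Koml\'os' lemma then gives an $x\in\N$ with $(x,w)\in C$.
\end{proof}

The passage to infinitely many stages rests on the next lemma, an adapted infinite-dimensional relative of Helly's theorem for unbounded sets \cite[Section 21]{roc70}. Its sets need not be bounded in any coordinate, and their spaces of recession directions may shrink indefinitely.

\begin{lemma}\label{lem:helly}
Let $C_i$, $i\in I$, be random sets such that $C_i^\infty=K_i$ wherever $C_i\ne\emptyset$. If
\[
\C(A)=\{x\in\N\mid x\in C_i\text{ on }A_i\text{ for every }i\}
\]
is nonempty for every linear block $A$, then these sets have a common point.
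\end{lemma}

\begin{proof}
We choose $\bar x_t$ by transfinite recursion, maintaining the following property: for every linear block $A$ and every finite set of times already treated, some element of $\C(A)$ agrees with $\bar x$ at those times. The property survives limit stages. Since $\C(A)$ restricts finitely many coordinates, it gives $\bar x\in\C(A)$ in the end. We may assume that $n_t=1$ for all $t$.

Suppose that $\bar x_s$ has been chosen for $s<t$. For a linear block $A$, the set
\[
D_A=\{x_t\mid x\in\C(A),\ x_s=\bar x_s\text{ for all }s<t\}
\]
is nonempty, and we must find a point common to all $D_A$. With the earlier coordinates frozen, $x\in\C(A)$ means that $(x_s)_{s\in S}$ is an adapted selection of a random set $C$, where $S$ is a finite set with least element $t$. The adapted selections of $C^\infty$ are the restrictions to $S$ of those $d\in\L(A)$ that vanish before $t$. They form a linear space $\L_C$.

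By Lemma~\ref{lem:fin}(b), applied to $\{(x,w)\mid x\in C,\ x_t=w\}$, the set $D_A$ is closed in probability. It is also stable under convex combinations with $\F_t$-measurable weights. Hence it contains sequences $\xi^\nu\le\eta^\nu$ that decrease to its essential infimum $l_A$ and increase to its essential supremum $r_A$. If $\xi\in L^0(\F_t)$ and $l_A\le\xi\le r_A$, then $(\xi\vee\xi^\nu)\wedge\eta^\nu$ belongs to $D_A$ and converges to $\xi$. Therefore
\[
D_A=\{\xi\in L^0(\F_t)\mid l_A\le\xi\le r_A\}.
\]
Let $B$ be the essential union of the events $\{d_t\ne0\}$, $d\in\L_C$. Adding multiples of such $d$ shows that $l_A=-\infty$ and $r_A=+\infty$ on $B$. Outside $B$, both $l_A$ and $r_A$ are finite, by Lemma~\ref{lem:fin}(a).

For linear blocks $A$ and $A'$, we have $l_A\le l_{A\cup A'}\le r_{A\cup A'}\le r_{A'}$. Thus $l=\esssup_Al_A$ satisfies $l_A\le l\le r_A$ for every $A$. Write $l$ as the supremum of countably many $l_A$. Where $l>-\infty$, one of these is finite, so the corresponding $r_A$ is finite, and so is $l$. Where $l=-\infty$, we have $l_A=-\infty$ and hence $r_A=+\infty$, for every $A$. We may therefore take $\bar x_t=l$ on $\{l>-\infty\}$ and $\bar x_t=0$ elsewhere.
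\end{proof}

We next pass from almost sure constraints to constraints on expectations. The use of the Yosida--Hewitt decomposition in the proof goes back to Bukhvalov and Lozanovskii \cite{bl78}. See \cite{zit10} for the related notion of convex compactness, and \cite{cfr22} for countable products.

\begin{lemma}\label{lem:net}
Let $h_i$, $i\in I$, be nonnegative integrands whose cones satisfy \eqref{L}, and let $b_i\in\R$. Assume that $(x^\nu,u^\nu)$ is a net in $\N\times\U$ with $u^\nu\to u$ and $\limsup_\nu Eh_i(x^\nu,u^\nu)\le b_i$ for every $i$. Then there is an $x\in\N$ with $Eh_i(x,u)\le b_i$ for every $i$.
\end{lemma}

\begin{proof}
For a linear block $A$ with support $J$, let $\W(A)$ be the set of pairs $(u',\alpha)$ of families of random vectors and random variables such that, for some $x\in\N$,
\[
h_i(x,u')\le\alpha_i\text{ on }A_i\quad\text{for every }i\in J.
\]
Membership depends on finitely many components of $(u',\alpha)$. The set is nonempty and convex and, by Lemma~\ref{lem:fin}(b), closed in probability in those components.

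From the net, pick a sequence of points along which the relevant components of $u^\nu$ converge almost surely to those of $u$ and the $Eh_i(x^\nu,u^\nu)$, $i\in J$, are finite with upper limit at most $b_i$. Apply Koml\'os' lemma to $(h_i(x^\nu,u^\nu))_{i\in J}$, and then Fatou's lemma. This gives $\alpha^A_i\ge0$ with $E\alpha^A_i\le b_i$ and $(u,\alpha^A)\in\W(A)$. For $i\notin J$ we set $\alpha_i^A=0$; note that $b_i\ge0$.

By the theorems of Alaoglu and Tychonoff, the net $(\alpha^A)$, indexed by the linear blocks, has a cluster point $(m_i)_{i\in I}$ in the product of the spaces $(L^\infty)^*$ with their weak$^*$ topologies. By \cite{yh52}, $m_i=\alpha_i+m_i^s$, where $\alpha_i\in L^1_+$ and $m_i^s\ge0$ vanishes on events of probability arbitrarily close to one. In particular, $E\alpha_i\le b_i$.

We claim that $(u,\alpha)\in\W(A)$ for every linear block $A$. Let $J$ be its support and let $G$ be an event on which $m^s_i$ vanishes for all $i\in J$. Then $\one_G(\alpha_i)_{i\in J}$ lies in the weak closure in $L^1$ of the vectors $\one_G(\alpha^{A'}_i)_{i\in J}$, $A'\supset A$, and hence in the norm closure of their convex hull. For such $A'$, we have $(u,\alpha^{A'})\in\W(A')\subset\W(A)$. Since $P(G)$ can be taken arbitrarily close to one, the claim follows from the convexity and closedness of $\W(A)$.

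Lemma~\ref{lem:helly} now applies to $C_i=\{x\mid h_i(x,u)\le\alpha_i\}$. It gives an $x\in\N$ with $h_i(x,u)\le\alpha_i$ on $A_i$ for every $i$ and every linear block $A$. By \eqref{L}, each of these inequalities holds almost surely on $\Omega$.
\end{proof}

This settles the case of nonnegative integrands. We allow for continuous corrections in $u$, which will absorb the lower bounds later on. From now on, $J$ ranges over the nonempty finite subsets of $I$.

\begin{theorem}\label{thm:pos}
Let $h_i$, $i\in I$, be nonnegative integrands whose cones satisfy \eqref{L}, let $\Gamma_i:\U\to\R$ be continuous, and let
\[
F(x,u)=\sup_{i\in I}\{Eh_i(x,u)-\Gamma_i(u)\}.
\]
Then $\varphi(u)=\inf_{x\in\N}F(x,u)$ is closed in $\U$, the infimum is attained for every $u$, and
\begin{equation}\label{trunc}
\varphi=\sup_J\varphi_J=\sup_J\,\lsc\varphi_J,
\end{equation}
where $\varphi_J$ is defined like $\varphi$ with $J$ in place of $I$. If $F$ is convex and $\varphi(\bar u)=F(\bar x,\bar u)<\infty$, then $\varphi^\infty(u)=\min_{x\in\N}F^\infty(x,u)$, where $F^\infty$ is computed at $(\bar x,\bar u)$.
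\end{theorem}

\begin{proof}
The function $\psi=\sup_J\lsc\varphi_J$ is lower semicontinuous, and $-\Gamma_i\le\psi\le\sup_J\varphi_J\le\varphi$. Suppose that $\psi(u)<\infty$. For every $J$, every neighborhood $W$ of $u$ and every $\epsilon>0$, there is an $(x,u')\in\N\times W$ with $Eh_i(x,u')-\Gamma_i(u')\le\psi(u)+\epsilon$ for $i\in J$. These points form a net to which Lemma~\ref{lem:net} applies with $b_i=\psi(u)+\Gamma_i(u)$. We obtain an $x\in\N$ with $F(x,u)\le\psi(u)$. This proves everything but the last claim.

Clearly $\varphi^\infty(u)\le F^\infty(x,u)$ for every $x\in\N$. Suppose that $a=\varphi^\infty(u)$ is finite. For every integer $\nu\ge1$, attainment gives an $x^\nu\in\N$ such that
\[
F(\bar x+kx^\nu,\bar u+ku)\le F(\bar x,\bar u)+ka
\]
for $k=\nu$. By convexity, the same holds for $k=1,\dots,\nu$. The integrands $h_{i,k}(x,u')=h_i(\bar x+kx,\bar u+ku')$ have the same cones as the $h_i$, so they satisfy \eqref{L}. Apply Lemma~\ref{lem:net} to them, with the sequence $(x^\nu,u)$ and the levels $b_{i,k}=F(\bar x,\bar u)+ka+\Gamma_i(\bar u+ku)$. This gives an $x\in\N$ with $F^\infty(x,u)\le a$.
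\end{proof}

Let $\N^\perp$ be the space of families $v=(v_t)_{t\in\TT}$ with finitely many nonzero components such that $v_t\in L^1(\R^{n_t})$ and $E[v_t\mid\F_t]=0$. The following statement involves finitely many stages, so it is the one proved in \cite[Lemma 2]{per14} from \cite[Theorem 2]{js98}.

\begin{lemma}\label{lem:perp}
If $x\in\N$, $v\in\N^\perp$ and $[x\cdot v]^+$ is integrable, then $x\cdot v$ is integrable with mean zero.
\end{lemma}

We come to the main result. The reduction to nonnegative integrands in its proof is that of \cite{per14}. No uniformity in $i$ is required of the lower bounds.

\begin{theorem}\label{thm:main}
Assume that the cones of the $f_i$ satisfy \eqref{L}. Assume also that, for every $i\in I$, there are $\lambda_i>0$, $v^i\in\N^\perp$ and a real-valued integrand $g_i$ such that $Eg_i$ is finite and continuous on $\U$ and
\begin{equation}\label{B}
f_i(x,u,\omega)\ge x\cdot v^i(\omega)+\lambda_i[x\cdot v^i(\omega)]^+-g_i(u,\omega)
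\end{equation}
for all $(x,u,\omega)$. Then
\[
\varphi(u)=\inf_{x\in\N}\sup_{i\in I}Ef_i(x,u)
\]
is closed in $\U$, the infimum is attained for every $u\in\U$, and \eqref{trunc} holds with $\varphi_J(u)=\inf_{x\in\N}\max_{i\in J}Ef_i(x,u)$. Unless $\varphi\equiv+\infty$,
\[
\varphi^\infty(u)=\min_{x\in\N}\sup_{i\in I}Ef_i^\infty(x,u).
\]
\end{theorem}

\begin{proof}
Let $h_i=f_i-x\cdot v^i+g_i$, so that $h_i\ge\lambda_i[x\cdot v^i]^+$. If one of $Ef_i(x,u)$ and $Eh_i(x,u)$ is less than $+\infty$, then $[x\cdot v^i]^+$ is integrable by \eqref{B}. Lemma~\ref{lem:perp} thus gives $Ef_i=Eh_i-Eg_i$ on $\N\times\U$.

We have
\[
h_i^\infty(d,0)=f_i^\infty(d,0)-d\cdot v^i\ge\lambda_i[d\cdot v^i]^+.
\]
If $h_i^\infty(d,0)\le0$, then $d\cdot v^i\le0$ and hence $d\in K_i$. If $\pm d\in K_i$, then $\pm d\cdot v^i\le f_i^\infty(\pm d,0)\le0$, so $d\cdot v^i=0$ and $h_i^\infty(d,0)\le0$. By Remark~\ref{rem:cones}, Theorem~\ref{thm:pos} applies with $\Gamma_i=Eg_i$ and $F=\sup_iEf_i$.

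It remains to compute $F^\infty$ at a point $(\bar x,\bar u)$ where $F$ is finite. There every $f_i(\bar x,\bar u)$ is integrable. The quotients $[f_i(\bar x+kx,\bar u+ku)-f_i(\bar x,\bar u)]/k$ increase to $f_i^\infty(x,u)$. Each of them is integrable or has expectation $+\infty$, so their expectations increase to $Ef_i^\infty(x,u)$. Hence
\[
Ef_i^\infty(x,u)\le\lim_{k\to\infty}F(\bar x+kx,\bar u+ku)/k=F^\infty(x,u),
\]
while $F(\bar x+kx,\bar u+ku)\le F(\bar x,\bar u)+k\sup_iEf_i^\infty(x,u)$. Thus $F^\infty=\sup_iEf_i^\infty$.
\end{proof}

For finite $\TT$ and a single integrand, this gives Theorems 4 and 5 of \cite{per14}, without the assumption made there that $Eg^\infty$ is finite. The next two examples show what can go wrong with infinitely many stages. First, it is not enough that
\[
\L=\{x\in\N\mid x\in K_i\text{ for every }i\in I\}
\]
is a linear space.

\begin{example}\label{ex:lin}
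Let $\Omega$ be a singleton, $\TT=I=\NN$ and
\[
f_i(x)=e^{-x_0}+\delta_{\R_+}(x_{i+1}-x_i^2).
\]
Every $d\in K_i$ has $d_i=0$, so $\L=\{0\}$. Every value of $x_0$ extends to a feasible path. The optimal value is therefore $0$, and it is not attained.
\end{example}

Second, Theorem~\ref{thm:main} fails for every totally ordered time set that is not well-ordered. The example is a version of Tsirelson's equation in discrete time; see \cite{yor92}.

\begin{example}\label{ex:order}
Let $t_0>t_1>\cdots$ be elements of $\TT$, let $\epsilon_0,\epsilon_1,\dots$ be independent symmetric signs, and let $\F_t$ be the completion of $\sigma(\epsilon_i\mid t_i\le t)$. The cones of
\[
f_i(x)=2^{-i}|x_{t_i}-x_{t_{i+1}}-\epsilon_i|,\quad i\in\NN,
\]
are linear spaces, so \eqref{L} holds. The strategies $x_{t_i}=\sum_{j=i}^\nu\epsilon_j$ show that the optimal value is $0$. A solution would satisfy $x_{t_0}=\epsilon_0+\dots+\epsilon_{i-1}+x_{t_i}$ with independent terms, so $|E\exp(\sqrt{-1}\,\theta x_{t_0})|\le|\cos\theta|^i$ for all $i$. The characteristic function of $x_{t_0}$ would then vanish on $(0,\pi)$, which is impossible.
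\end{example}

We turn to the additive objective $E\sum_{i=0}^\infty f_i(x,u)$. It is understood as an integral over $\Omega\times\NN$, so it equals $+\infty$ unless $\sum_iE[f_i(x,u)]^+<\infty$. In condition (ii) below, the accumulated linear terms may exceed $x\cdot v^N$. In applications, the excess is the value of the stock held at time $N$.

\begin{theorem}\label{thm:sum}
Let $I=\NN$ and assume \eqref{L}. Let $0\le\lambda_0<1$, and let each $p^i=(p^i_t)_{t\in\TT}$ be a family of random vectors with finitely many nonzero components. Assume that, for every $\lambda\in(\lambda_0,1]$, there are real-valued integrands $g_i^\lambda$ such that
\[
f_i(x,u,\omega)\ge\lambda x\cdot p^i(\omega)-g_i^\lambda(u,\omega),
\]
$\sum_iE|g_i^\lambda(u)|<\infty$ for all $u\in\U$, and $\Gamma^\lambda=\sum_iEg_i^\lambda$ is continuous on $\U$. Assume finally that either
\begin{enumerate}
\item[(i)] $p^i\in\N^\perp$ for every $i$, or
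\item[(ii)] $\lambda_0=0$, and there are $v^N\in\N^\perp$ and $\gamma_N\in L^1_+$ such that $\sup_NE\gamma_N<\infty$ and $\sum_{i\le N}x\cdot p^i\ge x\cdot v^N-\gamma_N$ whenever $\sum_{i\le N}f_i(x,u,\omega)<\infty$.
\end{enumerate}
Then $\varphi(u)=\inf_{x\in\N}E\sum_if_i(x,u)$ is closed in $\U$ and the infimum is attained for every $u\in\U$. Unless $\varphi\equiv+\infty$, we have $\varphi^\infty(u)=\min_{x\in\N}E\sum_if_i^\infty(x,u)$.
\end{theorem}

\begin{proof}
Let $F=E\sum_if_i$ and $h_i^\lambda=f_i-\lambda x\cdot p^i+g_i^\lambda\ge0$. Put $c=0$ in case (i) and $c=\sup_NE\gamma_N$ in case (ii). We first show that
\begin{equation}\label{rep}
F(x,u)=\sup_{\lambda_0<\lambda<1}\Big\{\sum_iEh_i^\lambda(x,u)-\Gamma^\lambda(u)-\lambda c\Big\}.
\end{equation}
Suppose that $F(x,u)<\infty$ and let $\xi_i=x\cdot p^i$. The bound for $\lambda=1$ gives $\sum_iE\xi_i^+<\infty$. By Lemma~\ref{lem:perp}, $E\xi_i=0$ in case (i), and $\sum_{i\le N}E\xi_i\ge-c$ for all $N$ in case (ii). In both cases, $(\xi_i)$ is integrable on $\Omega\times\NN$, and then so is $(f_i(x,u))$, by the lower bound. The expression in braces equals $F(x,u)-\lambda(c+\sum_iE\xi_i)$. The factor multiplying $\lambda$ is zero in case (i) and nonnegative in case (ii), where $\lambda_0=0$. Thus \eqref{rep} holds. Conversely, suppose that the right side of \eqref{rep} is finite. For $\lambda\ne\lambda'$ in $(\lambda_0,1)$, the identity
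\[
(\lambda'-\lambda)f_i=\lambda'(h_i^\lambda-g_i^\lambda)-\lambda(h_i^{\lambda'}-g_i^{\lambda'})
\]
then shows that $F(x,u)<\infty$. This proves \eqref{rep}.

We may assume that $F$ is finite somewhere. The sums $h_{J,\lambda}=\sum_{i\in J}h_i^\lambda$, $\lambda_0<\lambda<1$, are then integrands, and \eqref{rep} has the form required in Theorem~\ref{thm:pos} with $\Gamma_{J,\lambda}=\Gamma^\lambda+\lambda c$. Let us check \eqref{L} for this family. Since $(h_i^\lambda)^\infty(d,0)\ge(1-\lambda)[d\cdot p^i]^+$, the argument in the proof of Theorem~\ref{thm:main} shows that the cone of $h_i^\lambda$ lies between $K_i\cap-K_i$ and $K_i$. The cone of $h_{J,\lambda}$ is the intersection of the cones of its nonnegative summands. Given $(J,\lambda)$ and a linear block $A$ for $(K_i)$, assign the event $A_i$ to $(\{i\},\lambda)$ and the event $\bigcap_{i\in J}A_i$ to $(J,\lambda)$. The resulting block has the cone $\L(A)$, so it is linear. By \eqref{L} and directedness, the probability of $\bigcap_{i\in J}A_i$ can be made arbitrarily close to one.

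Theorem~\ref{thm:pos} thus applies. As before, monotone convergence, now on $\Omega\times\NN$, gives $F^\infty=E\sum_if_i^\infty$.
\end{proof}

Case (i) with one nonzero term is again the setting of \cite{per14}. In case (ii), one cannot allow $\lambda_0>0$. This is shown by a cake-eating problem in the spirit of Gale \cite{gal67}.

\begin{example}
Let $\Omega$ be a singleton, $\TT=\NN$, $f_0=\delta_{\{1\}}(x_0)$ and, for $i\ge1$, let $f_i=(1-2^{-i})(x_i-x_{i-1})$ if $0\le x_i\le x_{i-1}$ and $f_i=+\infty$ otherwise. Given $\lambda_0\in(0,1)$, take $p^0=0$ and $x\cdot p^i=(x_i-x_{i-1})/\lambda_0$. All the assumptions of case (ii) other than $\lambda_0=0$ hold with $g_i^\lambda=0$, $v^N=0$ and $\gamma_N=1/\lambda_0$. The optimal value $-1$ is not attained.
\end{example}

We end the section with an explicit dual of \eqref{p}. For each $m$, let $\U_m$ and $\Y_m$ be decomposable spaces in separating duality under $E[u_m\cdot y_m]$. Let $\U=\prod_m\U_m$ carry the product of the Mackey topologies. Its dual is the space $\Y$ of finitely supported families $y=(y_m)$ with $y_m\in\Y_m$. Let $\Delta$ be the set of all probability vectors $\mu=(\mu_i)_{i\in J}$ on finite subsets $J$ of $I$. With the convention $0\cdot(+\infty)=+\infty$, put $f_\mu=\sum_{i\in J}\mu_if_i$ and
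\[
f_\mu^*(v,y,\omega)=\sup_{x,u}\{x\cdot v+u\cdot y-f_\mu(x,u,\omega)\}.
\]
For measurable $(v,y)$, the function $f_\mu^*(v,y)$ is measurable, by the projection theorem.

The next theorem extends the duality result of \cite{pp25}, from which we borrow the perturbation $z$ of the adaptedness constraint. The additional perturbation $r$ in the proof removes the need for a feasible strategy with integrability properties. All dual variables have finite support.

\begin{theorem}\label{thm:dual}
Let $\U$ be as above. Under the assumptions of Theorem~\ref{thm:main}, either $\varphi\equiv+\infty$ or, for every $u\in\U$,
\[
\min_{x\in\N}\sup_{i\in I}Ef_i(x,u)=\sup\{E[u\cdot y]-Ef_\mu^*(v,y)\mid\mu\in\Delta,\ v\in\N^\perp,\ y\in\Y\}.
\]
\end{theorem}

\begin{proof}
Suppose that $\sup_iEf_i(x,u)$ and $Ef_\mu^*(v,y)$ are less than $+\infty$. The inequality $x\cdot v+u\cdot y\le f_\mu(x,u)+f_\mu^*(v,y)$ and Lemma~\ref{lem:perp} give $E[x\cdot v]=0$. Taking expectations proves ``$\ge$''.

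For the converse, fix $(x^0,u^0)$ with $\sup_iEf_i(x^0,u^0)<\infty$. Every $x^0\cdot v^i$ is then integrable. Consider the integrands $f_i(x+z+rx^0,u)$, where the new parameters $z_t\in L^\infty(\R^{n_t})$ and $r\in L^\infty$ carry the Mackey topologies of their pairings with $L^1$. These integrands have the cones $K_i$, and they satisfy \eqref{B} with $g_i$ replaced by
\[
g_i(u)+(1+\lambda_i)(|z\cdot v^i|+|r\,x^0\cdot v^i|).
\]
The expectation of this function is continuous, because $\{\zeta q\mid|\zeta|\le1\}$ is weakly compact in $L^1$ for integrable $q$. Theorem~\ref{thm:main} thus applies to the enlarged problem. Its functions $\lsc\varphi_J$ are proper and convex, so they are suprema of continuous affine functions.

Let $\bar u\in\U$ and $a<\varphi(\bar u)$. By \eqref{trunc}, there are $J$, a finitely supported integrable $v$, and $q\in L^1$, $y\in\Y$, $c\in\R$ such that $E[\bar u\cdot y]-c>a$ and
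\begin{equation}\label{aff}
\max_{i\in J}Ef_i(x+z+rx^0,u)\ge E[z\cdot v+rq+u\cdot y]-c
\end{equation}
for all $x\in\N$ and all $(z,r,u)$. From now on, we disregard the coordinates that do not occur in \eqref{aff}; finitely many remain.

Taking $(x,z,r,u)=(x^0-z,z,0,u^0)$ shows that $E[z\cdot v]$ is bounded above on the linear space of bounded adapted $z$. Thus $v\in\N^\perp$. Taking $(x^0,-rx^0,r,u^0)$ shows likewise that $E[r(q-x^0\cdot v)]=0$ whenever $r$ and $rx^0$ are bounded. Hence $x^0\cdot v=q$ is integrable, and it has mean zero by Lemma~\ref{lem:perp}. With $w^0=(x^0,u^0)$, inequality \eqref{aff} for $x=x^0$ and $r=0$ now gives
\[
\max_{i\in J}E[f_i(w)-w\cdot(v,y)]\ge-c
\]
on the convex set $D$ of those $w\in w^0+L^\infty$ for which $Ef_i(w)<\infty$ for all $i\in J$. By \eqref{B}, these expectations are finite on $D$. Separation in $\R^J$ yields a probability vector $\mu$ on $J$ such that $E\theta(w)\le c$ on $D$, where $\theta(w)=w\cdot(v,y)-f_\mu(w)$.

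Given $k\ge1$, the measurable selection theorem gives a random vector $w$ with
\[
\theta(w)\ge\theta_k:=\max\{\theta(w^0),\min\{f_\mu^*(v,y)-1/k,\,k\}\}.
\]
Replacing $w$ by $w^0$ outside $\{|w-w^0|+\sum_{i\in J}|f_i(w)|\le N\}$ produces an element of $D$. Letting $N\to\infty$ and then $k\to\infty$, we get by monotone convergence that $E\theta_k\le c$ and $Ef^*_\mu(v,y)\le c$. Thus $E[\bar u\cdot y]-Ef_\mu^*(v,y)>a$.
\end{proof}

\section{Necessity of the linearity condition}\label{sec:nec}

In this section, $K_i$, $i\in I$, are arbitrary random closed convex cones. Work in the finitely many coordinates that $K_i$ restricts. Let $(q^k)_{k\ge1}$ be a Castaing representation of $\{q\mid |q|\le1,\ q\cdot d\ge0\ \forall d\in K_i\}$, and put
\[
\ell_i=\sum_k2^{-k}q^k,\qquad\psi_i(x)=\dist(x,K_i)^2-\ell_i\cdot x.
\]
For $d\in K_i$, we have $\ell_i\cdot d\ge0$, with equality if and only if $-d\in K_i$. Thus $\psi_i$ is a real-valued integrand with the cone $K_i$, and it is invariant under translations by $K_i\cap-K_i$.

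\begin{lemma}\label{lem:escape}
If $I$ is countable and \eqref{L} fails, then there are $j\in I$, a nonnull event $G$ and a sequence $x^\nu\in\N$ such that $\beta_i:=\sup_\nu\psi_i(x^\nu)$ is finite for every $i$, while $\psi_j(x^\nu)\to-\infty$ on $G$.
\end{lemma}

\begin{proof}
Let \eqref{L} fail at $j$, and let $G$ be the complement of the essential union of the events $A_j$ over all linear blocks $A$. Since these blocks are directed, $P(G)>0$.

Fix a finite $J\ni j$, and let $\D$ be the closure in probability of
\[
\{w\in L^0(\R^J)\mid\exists x\in\N:\ \psi_i(x)\le w_i\text{ for all }i\in J\}.
\]
This set is convex and contains $0$. Hence $\D^\infty=\{w\mid kw\in\D\ \forall k>0\}$ is a closed convex cone with $\D+\D^\infty\subset\D$, and it contains all nonnegative vectors. Suppose that $\rho\ge0$ and $-\rho\in\D^\infty$. Then $\D^\infty$ contains every $w$ such that $w_i=0$ on $\{\rho_i=0\}$ for all $i$, because such a $w$ is the limit of $w\vee(-k\rho)$. It follows that the families of events $H=(H_i)_{i\in J}$ with $-(\one_{H_i})_{i\in J}\in\D^\infty$ are stable under countable unions. Let $H$ be the essentially largest one. An element of $\D$ remains in $\D$ when each component $w_i$ is changed arbitrarily on $H_i$.

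We claim that the block with $A_i=\Omega\setminus H_i$ for $i\in J$, and $A_i=\emptyset$ otherwise, is linear. Let $d\in\L(A)$ and $\rho_i=\one_{A_i}\ell_i\cdot d\ge0$. For $k>0$, we have $\psi_i(kd)=-k\rho_i$ on $A_i$, so $-k\rho\in\D$. Thus $-\rho\in\D^\infty$, and the maximality of $H$ forces $\rho=0$. This means that $-d\in\L(A)$, which proves the claim.

By the definition of $G$, we get $G\subset H_j$. For every $\nu$, the set $\D$ therefore contains the vector whose $j$th component is $-\nu\one_G$ and whose other components vanish. Now take finite sets $J_\nu\ni j$ increasing to $I$. We can choose $x^\nu\in\N$ so that, with probability at least $1-2^{-\nu}$,
\[
\psi_j(x^\nu)\le1-\nu\one_G\quad\text{and}\quad\psi_i(x^\nu)\le1\text{ for all }i\in J_\nu.
\]
The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{theorem}\label{thm:nec}
For countable $I$, the following are equivalent.
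\begin{enumerate}
\item[(a)] The cones $K_i$ satisfy \eqref{L}.
\item[(b)] For all nonnegative real-valued integrands $f_i(x,\omega)$ with the cones $K_i$, the infimum of $\sup_iEf_i$ over $\N$ is attained.
\item[(c)] For all nonnegative integrands $f_i(x,u,\omega)$ with the cones $K_i$ and a scalar parameter, $\varphi$ is $\sigma(L^\infty,L^1)$-lower semicontinuous on $L^\infty$.
\end{enumerate}
The same holds with $E\sum_if_i$ in place of $\sup_iEf_i$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and \ref{thm:sum}, (a) implies (b) and (c) for both objectives. For (c), we use the fact that a convex function is weakly lower semicontinuous if it is so in the Mackey topology.

Suppose that (a) fails, and use the notation of Lemma~\ref{lem:escape}. Let
\[
f_i=[\psi_i-\beta_i]^+\text{ for }i\ne j,\qquad f_j=[e^{\psi_j-\beta_j}-\one_{\Omega\setminus G}]^+.
\]
The nonempty level sets of $f_i$ are level sets of $\psi_i$, so $f_i$ has the cone $K_i$. We have $f_i(x^\nu)=0$ for $i\ne j$, and $Ef_j(x^\nu)\to0$ by dominated convergence. Both objectives thus have infimum $0$. Since $f_j>0$ on $G$, neither infimum is attained, so (b) fails.

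Next, replace $f_j$ by $\delta_{\R_+}(u-e^{\psi_j(x)-\beta_j})$, which also has the cone $K_j$. The parameters $u^\nu=\max\{e^{\psi_j(x^\nu)-\beta_j},\one_{\Omega\setminus G}\}$ take values in $[0,1]$ and converge almost surely to $\one_{\Omega\setminus G}$. For both objectives, $\varphi(u^\nu)=0$ and $\varphi(\one_{\Omega\setminus G})=+\infty$, so (c) fails.
\end{proof}

The phenomenon of Example~\ref{ex:lin} requires infinitely many stages.

\begin{corollary}\label{cor:fin}
If $\TT$ is finite and $I$ is arbitrary, then \eqref{L} holds if and only if $\L$ is a linear space.
\end{corollary}

\begin{proof}
Under \eqref{L}, the cone $\L$ is the intersection of the spaces $\L(A)$ over all linear blocks, so it is linear.

Conversely, suppose that $\L$ is linear and that \eqref{L} fails at some index. Choose a countable $I_0\subset I$ that contains this index and satisfies
\[
\sup_{i\in I_0}\dist(q,K_i)=\esssup_{i\in I}\dist(q,K_i)\quad\text{for all }q\in\mathbb Q^n.
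\]
Distance functions are $1$-Lipschitz, so $\bigcap_{i\in I_0}K_i\subset K_{i'}$ almost surely for each $i'\in I$. Condition \eqref{L} fails for $I_0$ as well, and we apply Lemma~\ref{lem:escape} to that family. The $x^\nu$ are adapted selections of $C=\{x\mid\psi_i(x)\le\beta_i\ \forall i\in I_0\}$, and the adapted selections of $C^\infty$ form $\L$. By Lemma~\ref{lem:fin}(a), $x^\nu=\tilde x^\nu+d^\nu$ with $|\tilde x^\nu|\le r$ and $d^\nu\in\L$. Then $\psi_j(x^\nu)=\psi_j(\tilde x^\nu)\ge-r$, which contradicts the divergence on $G$.
\end{proof}

\section{Application to mathematical finance}\label{sec:MF}

Let $s=(s_t)_{t\in\NN}$ be an adapted $\R^d$-valued process of discounted prices. An agent owes $u_t$ at time $t$, holds the portfolio $x_t$ over $(t,t+1]$ and carries forward the wealth $w_t$. The wealth must not fall below $-b_t$, where $b_t\in L^0_+(\F_t)$ is a credit limit. The agent's problem is
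\begin{equation}\label{oc}\tag{OC}
\begin{aligned}
&\text{minimize}&&E\sum_{t=0}^\infty V_t(u_t+\Delta w_t-x_{t-1}\cdot\Delta s_t)\quad\text{over adapted }(x,w)\\
&\text{subject to}&&w_t\ge-b_t\text{ for all }t,
\end{aligned}
\end{equation}
where $w_{-1}=0$ and $x_{-1}\cdot\Delta s_0=0$. The argument of $V_t$ is the negative of consumption. Each disutility $V_t$ is a proper convex normal integrand on $\R$ that is nondecreasing, nonconstant and zero at the origin. It may be unbounded from below, and it may be finite on the whole line or only on a half-line.

We say that $s$ is \emph{free of arbitrage up to $T$} if, for adapted $x$, the inequality $\sum_{t=1}^Tx_{t-1}\cdot\Delta s_t\ge0$ implies equality. A \emph{deflator} is a nonnegative martingale $y$ such that $y_{t+1}\Delta s_{t+1}$ is integrable with $E[y_{t+1}\Delta s_{t+1}\mid\F_t]=0$ for all $t$. Uniform integrability is not required of $y$.

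\begin{theorem}\label{thm:oc}
Assume that $s$ is free of arbitrage up to every finite $T$, and that there is a deflator $y$ with $\sup_tE[y_tb_t]<\infty$ and
\[
\sum_{t=0}^\infty EV_t^*(\lambda y_t)<\infty\quad\text{for all }\lambda\in(0,1].
\]
Let $\U$ be the space of those $u$ for which the seminorm $\sum_tE[y_t|u_t|]$ is finite. Give it the topology generated by this seminorm and by componentwise convergence in probability. Then \eqref{oc} has a solution for every $u\in\U$, and its value function is closed in $\U$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:sum}(ii) to
\[
f_t=V_t(u_t+\Delta w_t-x_{t-1}\cdot\Delta s_t)+\delta_{\R_+}(w_t+b_t).
\]
Since $V_t^\infty(c)\le0$ exactly when $c\le0$, the cone $K_t$ is given by $w_t\ge0$ and $\Delta w_t\le x_{t-1}\cdot\Delta s_t$. If an adapted $(x,w)$ lies in $K_0,\dots,K_T$, then $0\le w_t\le\sum_{t'=1}^tx_{t'-1}\cdot\Delta s_{t'}$ for $t\le T$. By the absence of arbitrage, $w_t=0$ and $x_{t-1}\cdot\Delta s_t=0$ for $t\le T$. These equations define a linear space, so \eqref{L} holds.

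Define $p^t$ by $(x,w)\cdot p^t=y_t(\Delta w_t-x_{t-1}\cdot\Delta s_t)$. Fenchel's inequality gives the lower bounds with $g_t^\lambda(u)=V_t^*(\lambda y_t)-\lambda y_tu_t$. As $V_t^*\ge0$, these have the required summability and continuity. Summation by parts gives
\[
\sum_{t\le T}(x,w)\cdot p^t=y_Tw_T-\sum_{t<T}(w_t\Delta y_{t+1}+x_t\cdot y_{t+1}\Delta s_{t+1}).
\]
The last sum is the pairing of $(x,w)$ with an element of $\N^\perp$, so (ii) holds with $\gamma_T=y_Tb_T$.
\end{proof}

\begin{remark}
Let $V_t(c)=\rho^tV(c/\rho^t)$ with $\rho\in(0,1)$, so that $V_t^*=\rho^tV^*$. The summability condition then holds if $V^*(\eta)\le C(\eta^k+\eta^{-k})$ for all $\eta>0$ and $\sum_t\rho^tE[y_t^k+y_t^{-k}]<\infty$. For utilities on a half-line, finiteness of the dual objective at all scales is familiar from Kramkov and Schachermayer \cite{ks03} and, with consumption, from Mostovyi \cite{mos15}.
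\end{remark}

Our second application is a worst-case version of the hedging problem in \cite[Theorem 7]{per14}. Fix a finite $T$ and a nondecreasing nonconstant convex $V:\R\to\R$ with $V(0)=0$. Let $\mathcal P$ be a set of probability measures $Q\ll P$ such that an event is $P$-null whenever it is null under every $Q\in\mathcal P$. Given a penalty $\pi:\mathcal P\to\R$, consider
\begin{equation}\label{rob}\tag{RH}
\text{minimize}\quad\sup_{Q\in\mathcal P}\Big\{E^QV\Big(u-\sum_{t=0}^{T-1}x_t\cdot\Delta s_{t+1}\Big)-\pi(Q)\Big\}\quad\text{over }x\in\N.
\end{equation}
We assume no convexity, compactness or time consistency of $\mathcal P$ and $\pi$.

\begin{theorem}
Assume that $s$ is free of arbitrage up to $T$. Assume also that, for every $Q\in\mathcal P$, there is a martingale measure $\tilde Q\ll Q$ of $(s_t)_{t\le T}$ such that $E^QV^*(\lambda\,d\tilde Q/dQ)<\infty$ for two values $\lambda>0$, which may depend on $Q$. Let $\U=\{u\in L^0\mid E^{\tilde Q}|u|<\infty\ \forall Q\in\mathcal P\}$, with the topology generated by these seminorms and by convergence in probability. Then \eqref{rob} has a solution for every $u\in\U$, and its value function is closed in $\U$.
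\end{theorem}

\begin{proof}
Given $Q$, let $Z=dQ/dP$ and $y=d\tilde Q/dP$, let $\lambda'<\lambda''$ be the two values, and put
\[
f_Q=ZV\Big(u-\sum_{t=0}^{T-1}x_t\cdot\Delta s_{t+1}\Big)-\pi(Q).
\]
By Fenchel's inequality, \eqref{B} holds with $v^Q_t=-\lambda'y\Delta s_{t+1}$, $\lambda_Q=\lambda''/\lambda'-1$ and
\[
g_Q(u)=\pi(Q)+\max_{\lambda\in\{\lambda',\lambda''\}}\{ZV^*(\lambda y/Z)-\lambda yu\},
\]
where $ZV^*(\lambda y/Z)$ is read as zero on $\{Z=0\}$. The functional $Eg_Q$ is finite on $\U$ and Lipschitz in the seminorm $E^{\tilde Q}|u|$. The cone $\L$ consists of the strategies whose gains are nonnegative under every $Q\in\mathcal P$, that is, under $P$. It is linear by the absence of arbitrage. Corollary~\ref{cor:fin} gives \eqref{L}, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bl78} A.~V. Bukhvalov and G.~Ya. Lozanovskii. On sets closed in measure in spaces of measurable functions. \emph{Trans. Moscow Math. Soc.}, 34:127--148, 1978.

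\bibitem{cfr22} H.~N. Chau, M.~Fukasawa and M.~R\'asonyi. Super-replication with transaction costs under model uncertainty for continuous processes. arXiv:2102.02298, 2021.

\bibitem{ds06} F.~Delbaen and W.~Schachermayer. \emph{The Mathematics of Arbitrage}. Springer, 2006.

\bibitem{fw86} S.~D. Fl\aa m and R.~J.-B. Wets. Finite horizon approximates of infinite horizon stochastic programs. In \emph{Stochastic Optimization}, pages 339--350. Springer, 1986.

\bibitem{gal67} D.~Gale. On optimal development in a multi-sector economy. \emph{Rev. Econom. Stud.}, 34:1--18, 1967.

\bibitem{gri83} R.~C. Grinold. Convex infinite horizon programs. \emph{Math. Program.}, 25:64--82, 1983.

\bibitem{js98} J.~Jacod and A.~N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. \emph{Finance Stoch.}, 2:259--273, 1998.

\bibitem{ks03} D.~Kramkov and W.~Schachermayer. Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 13:1504--1516, 2003.

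\bibitem{mos15} O.~Mostovyi. Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. \emph{Finance Stoch.}, 19:135--159, 2015.

\bibitem{ns18} A.~Neufeld and M.~\v Siki\'c. Robust utility maximization in discrete-time markets with friction. \emph{SIAM J. Control Optim.}, 56:1912--1937, 2018.

\bibitem{pen11} T.~Pennanen. Convex duality in stochastic optimization and mathematical finance. \emph{Math. Oper. Res.}, 36:340--362, 2011.

\bibitem{pp12} T.~Pennanen and A.-P. Perkki\"o. Stochastic programs without duality gaps. \emph{Math. Program.}, 136:91--110, 2012.

\bibitem{pp24} T.~Pennanen and A.-P. Perkki\"o. \emph{Convex Stochastic Optimization: Dynamic Programming and Duality in Discrete Time}. Springer, 2024.

\bibitem{pp25} T.~Pennanen and A.-P. Perkki\"o. Duality in convex stochastic optimization. \emph{Math. Program.}, 2025. doi:10.1007/s10107-025-02216-1; arXiv:2205.02045.

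\bibitem{per14} A.-P. Perkki\"o. Stochastic programs without duality gaps for objectives without a lower bound. arXiv:1408.5270, 2014.

\bibitem{roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{roc74} R.~T. Rockafellar. \emph{Conjugate Duality and Optimization}. SIAM, 1974.

\bibitem{rw98} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{yor92} M.~Yor. Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields}, 91:135--152, 1992.

\bibitem{yh52} K.~Yosida and E.~Hewitt. Finitely additive measures. \emph{Trans. Amer. Math. Soc.}, 72:46--66, 1952.

\bibitem{zit10} G.~\v Zitkovi\'c. Convex compactness and its applications. \emph{Math. Financ. Econ.}, 3:1--12, 2010.

\end{thebibliography}

\end{document}
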